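# The Optimal Divergence Slope of Affine Watermarking and an Exact Two-Hop Condition for Attack Detection in Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper strengthens the two detection theorems of Gao et al. for multi-agent systems. Each message carries a fresh secret watermark, and the channel attacker may be nonlinear and may know the states and the transmitted signal. For bounded states and Gaussian channel noise, a rotation watermark of finite power gives an explicit Kullback–Leibler (KL) lower bound that is uniform over attacks and time. For attackers who do not see the current noise, we determine the best worst-case growth of the residual's KL divergence per unit of attack energy. The optimum is over all affine watermarks, for every message length and power share. For a saturated consensus protocol with normal agents, we show that channel attacks cannot change the order of mean-square convergence while the unflagged edges contain a spanning tree rooted at the leader. For hybrid attacks, when no noise is added after watermarking and a sound agent-level test is given, we find the exact number of two-hop paths needed. Under the conventions implicit in the earlier proof it is $L+P-1$ instead of $L+P+1$.

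**Index Terms:** Multi-agent systems, watermarking, attack detection, hybrid attacks, transient stage.

## I. Introduction

Cyber-physical systems exchange data over channels that an adversary can read and rewrite. Watermarking defends them by inserting secret randomness that a forged signal is unlikely to reproduce.

Additive watermarking was introduced against replay attacks in [2]. Dynamic watermarking confines undetected sensor attacks to zero average power [3], and the KL divergence has been optimized under a control budget in [4]. Multiplicative watermarking [5] and secret coding matrices, including rotations [6], transform the data instead. KL-based detection of bias injection is studied in the recent paper [7]. These methods test the received data against a plant model.

In multi-agent systems (MASs), both channels and agents can be attacked. Malicious agents can be exposed through two-hop communication [8]. Under hybrid attacks, the receiver must also decide which of the two layers is responsible.

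The closest work is that of Gao, Wang, Zhang, Zhao, Shi and Zuo [1], whose detector needs no observer and therefore applies during transients. Two copies of the state are sent with different diagonal multiplicative and additive watermarks. Their Theorem 1 states that, under attack, the KL divergence between the decoded copies tends to infinity when the watermark parameters tend to infinity with vanishing ratios. Their Theorem 2 states that $L+P+1$ two-hop paths suffice against hybrid attacks, where $L$ and $P$ bound the misbehaving in-neighbors and the attacked incoming channels of an agent.

The first theorem concerns a fixed diagonal affine attack. It gives no guarantee at finite power and is not uniform in the attack (Remark 1). The second comes without a converse and needs an additional hypothesis (Remark 4). We choose a different watermark from the same affine family, and we measure the divergence of the receiver's consistency residual from its attack-free law. The contributions are the following.

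1. For bounded states, we prove a finite-power divergence bound and a single-sample miss bound against every attacker who lacks the current key (Theorem 1). We then find the exact optimal worst-case divergence slope over all affine watermarks, for attacks independent of the current noise (Theorem 2).
2. With normal agents and a saturated protocol, we show that channel attacks leave the mean-square convergence order unchanged as long as the unflagged edges connect every follower to the leader (Theorem 3).
3. We give an agent-layer test whose false-accusation level holds under every such channel attack (Proposition 1). With no noise after watermarking, we obtain a necessary and sufficient two-hop condition (Theorem 4).

Several ingredients have earlier origins. Secret random rotations appear in [9], and one-time authentication in [10]. Padding a message and applying a random unitary is the idea of the Clifford authentication code [11]. Lemma 1 is a real-valued form of the averaging argument used there and in [12]. The same symmetry gives unbiased compression in [13]. We also use Crosier's cumulative sum [14], perturbed Lyapunov functions [15], an Anderson–Rubin pivot [16], and indistinguishability arguments from system-level diagnosis [17].

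Section II gives the model and Section III the results. Section IV evaluates the bounds for a vehicle platoon, and Section V concludes.

## II. Preliminaries

### A. Notations and Graph Theory

We write $\|\cdot\|$ for the Euclidean norm, $(a;b)$ for a stacked vector, and $t^+=\max\{t,0\}$. Set
$$\psi(s)=s-\ln(1+s),\qquad s\ge0 .$$
A Haar matrix is a uniformly distributed orthogonal matrix.

The agents $0,\dots,N$ form a digraph with leader $0$. Edge $(j,i)$ carries data from $j$ to $i$ and has weight $a_{ij}>0$. An edge set is *rooted* if it contains a path from $0$ to every follower. A *relay* of $(j,i)$ is an agent $l$ such that $(j,l)$ and $(l,i)$ are edges. Relays thus correspond to two-hop paths.

### B. System Description

As in [1], the dynamics are
$$x_i(k+1)=Ax_i(k)+Bu_i(k),\qquad x_i(k)\in\mathbb R^n,\quad k\ge1 .$$
Here $A$ is a companion matrix and $B$ is the last unit vector, so $x_{i,l}(k+1)=x_{i,l+1}(k)$ for $l<n$. The gains are $K_2=[b_1,\dots,b_{n-1},1]$ and $K_1=K_2(I-A)$. The leader applies $u_0=K_1x_0$. The nominal protocol of a follower is
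$$u_i=K_1x_i+a(k)\sum_j a_{ij}K_2(\hat y_{ij}-x_i),$$
where $\hat y_{ij}$ is a noisy copy of $x_j$.

**Assumption 1** (used only in Theorem 3). The roots of $s^{n-1}+b_{n-1}s^{n-2}+\dots+b_1$ lie in the open unit disk. The initial states are deterministic, and $a(k)=\mu k^{-\gamma}$ with $\mu>0$ and $0<\gamma<1$.

Fix an edge and a time, and omit their indices. The sender holds a value $y\in\mathbb R^n$. An *affine watermark* of length $m>n$ is a secret random key determining $G\in\mathbb R^{m\times n}$ of rank $n$ and $F\in\mathbb R^m$, both with finite second moments. The sent and received signals are
$$Z=Gy+F,\qquad Y=Z+\Delta+w,\qquad w\sim\mathcal N(0,\sigma^2I_m),$$
where $\Delta$ is the attack. Its energy is $d^2=\mathbb E\|\Delta\|^2$. Put $q=m-n$.

The scheme of [1] is affine with $m=2n$. It places the noise before the watermark, which corresponds to $\sigma=0$ with the noise included in $y$. We treat $\sigma>0$ as well.

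**Assumption 2.** Keys and noises are drawn independently for each message. Let $\mathcal H$ contain the whole past, the current states and values, the attacker's random choices, the current noises, and the current keys of the other edges. The key is independent of $\mathcal H$, and $\Delta$ is any measurable function of $(\mathcal H,Z)$. Misbehaving agents choose their values, but watermarks are applied faithfully and current keys are not leaked.

An attack is *noise-blind* if $w$ is independent of the triple formed by the key, $y$ and $\Delta$.

**Assumption 3.** The value $y$ lies in a compact set $\mathcal Y=-\mathcal Y$ containing $0$, with $R=\max_{y\in\mathcal Y}\|y\|>0$.

The state box of [1] has this form after centering.

## III. Main Results

### A. Detection Strategy for Attacks on the Communication Layer

Let $\Pi_G$ be the orthogonal projector onto $(\operatorname{range}G)^\perp$. The residual
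$$r=\Pi_G(Y-F)=\Pi_G(\Delta+w)$$
is what remains of the observation when the unknown value $y$ is eliminated. A test based on $r$ treats transient and steady stages alike. For the scheme of [1], given the key, $r$ is equivalent to the difference of the two decoded copies.

**Definition 1.** The divergence of an attack is
$$J=\mathbb E\,D_{KL}\big(\operatorname{law}(r\mid\text{key})\,\big\|\,\operatorname{law}(\Pi_Gw\mid\text{key})\big).$$

Our watermark appends a public constant $c>0$, called the pilot, and rotates the result.

**Algorithm 1: Single-sample channel test**

1. The key is an $m\times m$ Haar matrix $Q$. Send $Z=Qv$, where $v=(y;c;0_{q-1})$.
2. Compute $(\hat y;r)=Q^\top Y-(0_n;c;0_{q-1})$, with $\hat y\in\mathbb R^n$.
3. Raise an alarm if $\|r\|>\tau$.

Here $G$ consists of the first $n$ columns of $Q$, and $F$ is $c$ times the next column. Step 2 expresses the residual in the basis formed by the last $q$ columns. Without attack, $\hat y-y\sim\mathcal N(0,\sigma^2I_n)$ and $r\sim\mathcal N(0,\sigma^2I_q)$. Hence $\tau$ can be set from a $\chi^2_q$ quantile.

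Let $\Pi$ denote projection onto the last $q$ coordinates.

**Lemma 1.** Let $Q$ be Haar and independent of $\mathcal H$. Let $v\ne0$ be $\mathcal H$-measurable, let $Z=Qv$, and let $X$ be a function of $(\mathcal H,Z)$. Put
$$X_\parallel=\langle X,Z\rangle/\|Z\|,\qquad X_\perp=(\|X\|^2-X_\parallel^2)^{1/2}.$$
Then
$$Q^\top X=X_\parallel\frac v{\|v\|}+X_\perp V,\tag{1}$$
where, given $(\mathcal H,Z)$, the vector $V$ is uniform on the unit sphere of $v^\perp$. With $\theta=\|\Pi v\|^2/\|v\|^2$,
$$\mathbb E\big[\|\Pi Q^\top X\|^2\mid\mathcal H,Z\big]=\theta X_\parallel^2+\frac{q-\theta}{m-1}X_\perp^2.\tag{2}$$

*Proof.* Condition on $\mathcal H$. The component along $v$ is as stated because $\langle Q^\top X,v\rangle=\langle X,Z\rangle$.

Let $O$ be orthogonal with $Ov=v$. Then $QO$ has the law of $Q$ and produces the same $Z$, hence the same $X$. So $(Z,Q^\top X)$ and $(Z,O^\top Q^\top X)$ have the same law. Averaging over all such $O$ gives (1). When $X_\perp=0$, take an auxiliary uniform $V$.

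The conditional mean of $V$ is zero, and its conditional covariance is $(I-vv^\top/\|v\|^2)/(m-1)$. This gives (2). ∎

In Algorithm 1, write $V=(V';V'')$ with $V''\in\mathbb R^{q-1}$. The space $v^\perp$ is the orthogonal sum of an $n$-dimensional space and the span of the last $q-1$ axes. For $q\ge2$, therefore,
$$\|V''\|^2\sim\operatorname{Beta}\Big(\frac{q-1}2,\frac n2\Big),\qquad \frac{\|V'\|^2/n}{\|V''\|^2/(q-1)}\sim F_{n,q-1}.\tag{3}$$

**Lemma 2.** Let $\sigma>0$, and consider any affine watermark.

(i) If $\mathbb E\|r\|^2\ge q\sigma^2(1+s)$ with $s\ge0$, then $J\ge\frac q2\psi(s)$.

(ii) For a noise-blind attack, $J\le\mathbb E\|\Pi_G\Delta\|^2/(2\sigma^2)$.

*Proof.* For (i), apply the variational inequality $D_{KL}(P_1\|P_0)\ge\mathbb E_1f-\ln\mathbb E_0e^f$ for each key, with
$$f=\frac{s}{1+s}\frac{\|r\|^2}{2\sigma^2},\qquad \mathbb E_0e^f=(1+s)^{q/2},$$
and average over the key.

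For (ii), given the key, the law of $r$ is a mixture of translates of the nominal Gaussian by $\Pi_G\Delta$. Convexity of the divergence gives the bound. ∎

**Theorem 1.** Use Algorithm 1 with $m\ge n+2$ under Assumptions 2 and 3. Put
$$\omega=\frac{c^2}{c^2+R^2},\qquad\kappa=\min\Big\{\omega,\frac{q-1}{m-1}\Big\}.$$
The following statements hold at every time and for every attack.

(i) If $\sigma=0$, then almost surely $r\neq0$ exactly when $\Delta\ne0$. Thus the test with $\tau=0$ makes no error, and $J=\infty$ whenever $\mathbb P(\Delta\ne0)>0$. Assumption 3 is not needed here.

(ii) If $\sigma>0$ and $d^2<\infty$, put $s=\kappa d^2/(q\sigma^2)$. Then
$$J\ge\begin{cases}\frac q2\psi(s)&\text{for noise-blind attacks},\\[2pt] \frac q2\psi\big((s-2\sqrt s)^+\big)&\text{for all attacks}.\end{cases}\tag{4}$$

(iii) Let $\mathcal B$ be the distribution function of the beta law in (3). For $h>2\tau/\sqrt\omega$,
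$$\mathbb P\big(\text{no alarm and }\|\hat y-y\|\ge h\big)\le\mathcal B\Big(\frac{\tau^2}{(\sqrt\omega\,h-\tau)^2}\Big).\tag{5}$$
The right side is $O(h^{-(q-1)})$ as $h\to\infty$.

*Proof.* Here $\theta=c^2/(c^2+\|y\|^2)>0$, and Assumption 3 gives $\theta\in[\omega,1]$.

(i) Apply (1) to $\Delta$. The last $q-1$ coordinates of $r$ are $\Delta_\perp V''$, and $V''\ne0$ almost surely. So $r=0$ forces $\Delta_\perp=0$. The first coordinate of $r$ then equals $\sqrt\theta\,\Delta_\parallel$, which forces $\Delta_\parallel=0$. The converse is immediate, and the nominal law of $r$ is the point mass at zero.

(ii) Both coefficients in (2) are at least $\kappa$, so $\mathbb E\|\Pi_G\Delta\|^2\ge\kappa d^2=q\sigma^2s$. For a noise-blind attack the cross term with $w$ vanishes, giving $\mathbb E\|r\|^2\ge q\sigma^2(1+s)$.

For a general attack the claim is trivial unless $s>4$. In that case the triangle inequality in $L^2$ gives $\mathbb E\|r\|^2\ge q\sigma^2(\sqrt s-1)^2$. Lemma 2(i) yields both bounds.

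(iii) Take $X=Y-Z$, so that $Q^\top X=(\hat y-y;r)$. Any vector $(f;0_q)$ has distance at least $\sqrt\theta\|f\|$ from the line $\mathbb Rv$. On the event in (5), it follows that
$$X_\perp=\operatorname{dist}(Q^\top X,\mathbb Rv)\ge\sqrt\omega\,h-\tau,\qquad X_\perp\|V''\|\le\tau .$$
Thus $\|V''\|\le\tau/(\sqrt\omega h-\tau)$, and (3) applies. ∎

**Remark 1.** Theorem 1 gives the counterpart of [1, Theorem 1] with a rate and without ratio conditions. Suppose the noisy signal is sent with gain $1/\lambda$, attacked by a fixed affine map $(\Xi,\Lambda)$, and rescaled. Then $Y=\Xi(Z+w)+\lambda\Lambda$. Since $Z$ is isotropic,
$$d^2\ge\frac{c^2}{m}\|\Xi-I\|_F^2+\lambda^2\|\Lambda\|^2 .$$
By (4), $J\to\infty$ as $c,\lambda\to\infty$ for every $(\Xi,\Lambda)\neq(I,0)$, whether or not $\Xi$ is diagonal.

Uniformity in the attack matters. In Case 6 of the proof in [1], copy $\iota\in\{1,2\}$ is shifted by $(\lambda_\iota+M_\iota^2)\Lambda_\iota$, where $\lambda_\iota$ is a design parameter and $M_\iota$ is Gaussian with fixed variance. If the attacker chooses $\Lambda_\iota=h/\lambda_\iota$, both shifts tend to $h$. In the limit, the copies agree on a state that is wrong by an arbitrary amount.

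We next ask how large the divergence can be made. For an affine watermark define
$$E_s=\max_{y\in\mathcal Y}\mathbb E\|Gy\|^2,\qquad E_t=\max_{y\in\mathcal Y}\mathbb E\|Gy+F\|^2 .$$
Its *power share* is $1-E_s/E_t$. For Algorithm 1 this is the number $\omega$ of Theorem 1.

Let $\Phi(d)$ be the infimum of $J$ over $y\in\mathcal Y$ and noise-blind attacks of energy $d^2$. The *slope* of the watermark is $\liminf_{d\to\infty}2\sigma^2\Phi(d)/d^2$.

**Theorem 2.** Let $\sigma>0$, $m>n$ and $0<\omega<1$, under Assumptions 2 and 3. The supremum of the slope over affine watermarks of length $m$ and power share at most $\omega$ is
$$\kappa^*=\min\Big\{\omega,\ \frac{q\omega}{1+(m-1)\omega}\Big\}.\tag{6}$$
Every such watermark satisfies, for all $d>0$,
$$\Phi(d)\le\min\Big\{\frac{\kappa^*d^2}{2\sigma^2},\ \frac q2\psi\Big(\frac{d^2}{m\sigma^2}\Big)\Big\}.\tag{7}$$
In particular, the best slope over all lengths is $\omega$. It is attainable if and only if $m\ge1+n/(1-\omega)$, and Algorithm 1 then attains it.

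*Proof.* **Step 1: Upper bounds.** The independent attack $\Delta\sim\mathcal N(0,d^2I/m)$ has divergence equal to the second term in (7).

Choose $y^*$ attaining $E_s$, with its sign chosen so that $\mathbb E\langle Gy^*,F\rangle\ge0$. Then $E_t\ge E_s+\mathbb E\|F\|^2$, and hence
$$C_F:=\mathbb E\|\Pi_GF\|^2\le\mathbb E\|F\|^2\le\omega E_t .$$

We compare two attacks, each scaled to have energy $d^2$. First, at a value attaining $E_t$, take $\Delta$ to be a constant multiple of $Z$. Since $\Pi_GZ=\Pi_GF$,
$$\kappa_1:=\mathbb E\|\Pi_G\Delta\|^2/d^2=C_F/E_t\le\omega .$$
If $F=0$ almost surely, then $\kappa_1=0$ and (7) follows from Lemma 2(ii).

Otherwise take $y=0$, so that $Z=F$. Let $\Delta$ be a constant multiple of $\|Z\|U$, where $U$ is a uniform unit vector orthogonal to $Z$. Then
$$\kappa_2:=\frac{\mathbb E\|\Pi_G\Delta\|^2}{d^2}=\frac{q-C_F/\mathbb E\|F\|^2}{m-1}\le\frac{q-\kappa_1/\omega}{m-1}.$$
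Thus $(m-1)\kappa_2+\kappa_1/\omega\le q$. Together with $\kappa_1\le\omega$, this gives $\min\{\kappa_1,\kappa_2\}\le\kappa^*$. Lemma 2(ii) proves (7).

**Step 2: Long messages.** The following three conditions are equivalent:
$$\kappa^*=\omega,\qquad \omega\le\frac{q-1}{m-1},\qquad m\ge1+\frac n{1-\omega}.$$
They imply $q\ge2$. Under them, Algorithm 1 has slope $\omega$ by (4) and (7), since $\psi(s)/s\to1$.

**Step 3: Short messages.** Suppose $\omega>(q-1)/(m-1)$. Put $\bar\theta=\kappa^*/\omega<1$ and $\mathcal I=[\kappa^*,\bar\theta]$. Since $(q-\bar\theta)/(m-1)=\kappa^*$, both coefficients in (2) are at least $\kappa^*$ when $\theta\in\mathcal I$. Also, $q/m$ is an interior point of $\mathcal I$.

Choose $c$ with $c^2/(c^2+R^2)=\omega$ and a unit vector $\mathbf e\in\mathbb R^n$. Define
$$v_\pm=\big(y\pm c\sqrt{1-\bar\theta}\,\mathbf e;\ c\sqrt{\bar\theta};\ 0\big),\qquad v_0=\big(\eta y+\sqrt n\,\mathbf e;\ \sqrt q;\ 0\big),$$
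and let $\theta_\iota=\|\Pi v_\iota\|^2/\|v_\iota\|^2$. Fix $\eta>0$ so small that $\theta_0\in\mathcal I$ on $\mathcal Y$. Direct calculation gives
$$\frac{\|v_+\|^2\theta_++\|v_-\|^2\theta_-}{\|v_+\|^2+\|v_-\|^2}=\frac{\bar\theta c^2}{c^2+\|y\|^2}\in\mathcal I.\tag{8}$$

We hide the choice of $\iota$ behind a random gain. Choose $b>0$ with $|\ln\|v_\iota\||\le b$ for all $\iota$ and all $y\in\mathcal Y$. For $M>4b$, put
$$f_\pm=\mathbf 1_{[0,M]},\qquad f_0=\sqrt M\,\mathbf 1_{[-2b,2b]\cup[M-2b,M+2b]}.$$
The key consists of a Haar matrix $Q$ and an independent pair $(\iota,t)$ with density proportional to $e^{-2t}f_\iota(t)$. Send $Z=e^tQv_\iota$. This is an affine watermark. Up to a common factor,
$$E_s=2MR^2+O(\sqrt M),\qquad E_t=2M(R^2+c^2)+O(\sqrt M),$$
so its power share tends to $\omega$ as $M\to\infty$.

The direction of $Z$ is independent of $(\iota,t)$. Given $(\mathcal H,Z)$ with $\ell=\ln\|Z\|$, the probability of $\iota$ is therefore proportional to
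$$\|v_\iota\|^2f_\iota(\ell-\ln\|v_\iota\|).$$
Let $\hat\theta=\mathbb E[\theta_\iota\mid\mathcal H,Z]$. There are three cases.

- If $\ell\in[b,M-b]$, the two signs have weights $\|v_\pm\|^2$. Then $\hat\theta\in\mathcal I$, by (8) and because $\theta_0\in\mathcal I$.
- If $\ell\notin[-b,M+b]$, only $\iota=0$ is possible, so $\hat\theta\in\mathcal I$.
- Otherwise $\iota=0$ has weight at least $e^{-2b}\sqrt M$, while the other weights are at most $e^{2b}$. Then $\hat\theta$ is within $O(M^{-1/2})$ of $\mathcal I$.

Apply (2) with $(\iota,t)$ adjoined to $\mathcal H$, and then average given $(\mathcal H,Z)$. Since (2) is affine in $\theta$, this replaces $\theta$ by $\hat\theta$. Uniformly in $y$ and the attack,
$$\mathbb E\|\Pi_G\Delta\|^2\ge\big(\kappa^*-O(M^{-1/2})\big)d^2 .$$
By Lemma 2(i), the slope is at least $\kappa^*-O(M^{-1/2})$.

To meet the power constraint exactly, run the construction with $\omega'$ slightly below $\omega$ and $M$ large. Then let $\omega'\uparrow\omega$ and use the continuity of (6). ∎

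**Remark 2.** Step 3 identifies the value of the design problem, but its widely varying gain makes it unsuitable for estimation. Algorithm 1 loses little in that regime. For the length $m=2n$ of [1], with $n\ge2$, the choice $c^2=(1-1/n)R^2$ gives slope $(n-1)/(2n-1)$. No affine watermark of that length exceeds $1/2$ at any power. Nonlinear and digital authentication schemes lie outside Theorem 2.

An attack below the noise level can pass a single-sample test and could still bias the consensus. By (1), however, any attack scales the value and the pilot by the same factor on average. The next algorithm uses this to remove the bias.

Put $z_i=K_2x_i$ and fix $\zeta>\max_i|z_i(1)|$. Let $\operatorname{sat}$ be projection onto $[-\zeta,\zeta]$, and let $\operatorname{sh}_\varepsilon(t)=\operatorname{sign}(t)(|t|-\varepsilon)^+$.

The first $n-1$ coordinates of $x_i$ follow a stable companion recursion driven by $z_i$. Hence there are $C$ and $\varrho<1$ such that
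$$\|x_i(k)\|\le C\varrho^k+C\sum_{t\le k}\varrho^{k-t}|z_i(t)|.\tag{9}$$
The same inequality relates $x_i-x_0$ to $z_i-z_0$. In Algorithm 2 and Theorem 3, $R$ denotes the state bound given by (9) when $|z_i|\le\zeta$.

**Algorithm 2: Sequential channel test with consensus update**

The parameters are $\varepsilon>0$, $\alpha\in(0,1)$ and $\Gamma\ge(R^2+c^2+m\sigma^2)/(2c\varepsilon)$. Initially, $\mathcal A(1)$ contains all edges entering followers, and $S_g(1)=0$.

1. On $g=(j,i)\in\mathcal A(k)$, send $y=x_j(k)$ as in Algorithm 1.
2. Let $\bar Y$ be the projection of $Y$ onto the ball of radius $\Gamma$. Read $\tilde y_g\in\mathbb R^n$ and $p_g\in\mathbb R$ from $Q^\top\bar Y=(\tilde y_g;\,cp_g;\,\ast)$.
3. Apply
$$u_i=K_1x_i-z_i+\operatorname{sat}\Big(z_i+a(k)\sum_{g=(j,i)\in\mathcal A(k)}a_{ij}K_2(\tilde y_g-p_gx_i)\Big).$$
4. Set $S_g(k+1)=\operatorname{sh}_\varepsilon(S_g(k)+p_g-1)$. Flag $g$, and omit it from $\mathcal A(k+1)$, if
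$$|S_g(k+1)|>H(k):=\frac{\Gamma^2}{\varepsilon c^2}\ln\frac{4k^3}{\alpha}.$$

**Theorem 3.** Suppose Assumptions 1 and 2 hold, all agents are normal, $m\ge n+1$ and $c>0$. Any number of channels may be attacked. There is $\varepsilon_0>0$, depending only on the weighted graph, such that the following hold for $0<\varepsilon\le\varepsilon_0$.

(i) An edge that is never attacked has probability at most $\alpha$ of ever being flagged.

(ii) There is a constant $C$, independent of the attack, such that for all $i$ and all $k\ge1$,
$$\mathbb E\big[\|x_i(k)-x_0(k)\|^2\,\mathbf 1\{\mathcal A(k)\text{ is rooted}\}\big]\le C\,a(k).\tag{10}$$

*Proof.* Since $K_2(A+BK_1)=K_2$ and $K_2B=1$, the value $z_0$ is constant and $z_i(k+1)$ equals the saturated term. Thus $|z_i|\le\zeta$ and $\|x_i\|\le R$ under every attack. Let $\mathcal F_k$ be the history before the transmissions at time $k$. All constants below are deterministic and independent of the attack.

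**Step 1: False alarms.** On an unattacked edge, continue the transmissions and the recursion for $S$ after any flag, for the purpose of analysis. We have $|p|\le\Gamma/c$. Also,
$$\|Y-\bar Y\|=(\|Y\|-\Gamma)^+\le\|Y\|^2/(4\Gamma).$$
The choice of $\Gamma$ therefore gives $|\mathbb E[p(k)\mid\mathcal F_k]-1|\le\varepsilon/2$.

Suppose $S(k+1)>H(k)$. Let $l\le k$ be the last index with $S(l)\le0$, and put $T=k-l+1$. Then $\sum_{t=l}^k(p(t)-1-\varepsilon)>H(k)$, so
$$\sum_{t=l}^k\big(p(t)-\mathbb E[p(t)\mid\mathcal F_t]\big)>H(k)+\varepsilon T/2 .$$
For fixed $l$ and $k$, the Azuma–Hoeffding inequality bounds the probability of this event by
$$\exp\Big(-\frac{c^2(H(k)+\varepsilon T/2)^2}{2T\Gamma^2}\Big)\le e^{-\varepsilon c^2H(k)/\Gamma^2}=\frac\alpha{4k^3}.$$
Summing over both signs, all $l\le k$ and all $k$ gives $\alpha\pi^2/12<\alpha$. This proves (i).

**Step 2: Absence of bias.** Put $e_i=z_i-z_0$ and $e=(e_1,\dots,e_N)^\top$. For $g=(j,i)$, let $\mathcal L_ge$ have $i$th entry $a_{ij}(e_i-e_j)$ and all other entries zero, with $e_0=0$. Write
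$$\tilde y_g-p_gx_i=p_g(x_j-x_i)+(\tilde y_g-p_gx_j).$$
By Lemma 1, $\mathbb E[Q^\top\bar Y\mid\mathcal H,Z]$ is a multiple of $(x_j;c;0)$. So the last bracket has conditional mean zero under every attack.

Before saturation, the new error is therefore
$$e-a(k)\sum_{g\in\mathcal A(k)}p_g\mathcal L_ge+a(k)\xi,\qquad\mathbb E[\xi\mid\mathcal F_k]=0.\tag{11}$$
The quantities $e$, $p_g$ and $\xi$ are bounded. Saturation does not increase the modulus of any coordinate of (11), and $\|e(k+1)-e(k)\|\le Ca(k)$.

**Step 3: Lyapunov matrices.** For rooted $\mathcal A$, the grounded Laplacian $\mathcal L=\sum_{g\in\mathcal A}\mathcal L_g$ is a nonsingular M-matrix. Every such matrix admits a positive diagonal $D$ with $D\mathcal L+\mathcal L^\top D\succ0$ [18, Ch. 6, Theorem 2.3]. Denote it by $D_{\mathcal A}$.

There are finitely many edge sets. Hence there are $\nu,\varepsilon_0>0$ such that, for all rooted $\mathcal A$ and all $e$,
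$$2e^\top D_{\mathcal A}\sum_{g\in\mathcal A}(1+\varepsilon_g)\mathcal L_ge\ge\nu\,e^\top D_{\mathcal A}e\qquad\text{whenever all }|\varepsilon_g|\le\varepsilon_0.\tag{12}$$
Put $D_{\mathcal A}=0$ if $\mathcal A$ is not rooted. Rescale the other matrices in order of increasing $|\mathcal A|$, so that $D_{\mathcal A}\succeq I$ and $D_{\mathcal A'}\preceq D_{\mathcal A}/3$ for $\mathcal A'\subsetneq\mathcal A$. Rescaling preserves (12).

**Step 4: Drift.** Define
$$\Psi_{\mathcal A,g}(k)=a(k)\,e(k)^\top D_{\mathcal A}\mathcal L_ge(k),$$
$$W_{\mathcal A}(k)=e(k)^\top D_{\mathcal A}e(k)+2\sum_{g\in\mathcal A}S_g(k)\Psi_{\mathcal A,g}(k).$$
Suppose $\mathcal A=\mathcal A(k)$ is rooted, and abbreviate $D=D_{\mathcal A}$, $a=a(k)$ and $e=e(k)$. By the definition of $S_g$,
$$p_g=1+\varepsilon_g+S_g(k+1)-S_g(k),\qquad|\varepsilon_g|\le\varepsilon .$$
Since $D$ is diagonal, (11) and (12) give
$$\begin{aligned}W_{\mathcal A}(k+1)\le{}&W_{\mathcal A}(k)-\nu a\,e^\top De+2a\,e^\top D\xi+Ca^2\\&+2\sum_{g\in\mathcal A}S_g(k+1)\big(\Psi_{\mathcal A,g}(k+1)-\Psi_{\mathcal A,g}(k)\big).\end{aligned}\tag{13}$$

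For $g\in\mathcal A(k)$, both $|S_g(k)|$ and $|S_g(k+1)|$ are at most $C\ln(k+1)$. Also $a(k)-a(k+1)\le a/k$. The last line of (13) is therefore at most
$$C\ln(k+1)\big(a^2\|e\|+a^3+a\|e\|^2/k\big).$$
By Young's inequality and the boundedness of $a(k)\ln^2(k+1)$, this is at most $\frac\nu2a\,e^\top De+Ca^2$ for all $k$ beyond a deterministic $k_0$.

Since $a(k)\ln(k+1)\to0$, we may enlarge $k_0$ so that
$$\tfrac12e(t)^\top De(t)\le W_{\mathcal A}(t)\le\tfrac32e(t)^\top De(t),\qquad t\in\{k,k+1\}.$$
With the scaling of Step 3, these bounds give $W_{\mathcal A(k+1)}(k+1)\le W_{\mathcal A(k)}(k+1)$. If $\mathcal A(k)$ is not rooted, the function is zero from then on. Hence $U_k=\mathbb EW_{\mathcal A(k)}(k)$ satisfies
$$U_{k+1}\le(1-\nu a(k)/3)U_k+Ca(k)^2,\qquad k\ge k_0 .$$

**Step 5: Rate.** Enlarge $k_0$ so that $1/k\le\nu a(k)/6\le1/2$ for $k\ge k_0$. Choose $C'\ge6C/\nu$ with $U_{k_0}\le C'a(k_0)$. If $U_k\le C'a(k)$, then
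$$U_{k+1}\le C'a(k)\big(1-\nu a(k)/6\big)\le C'a(k+1).$$
Since $e$ is bounded for $k<k_0$, we obtain $\mathbb E[\|e(k)\|^2\mathbf 1\{\mathcal A(k)\text{ rooted}\}]\le Ca(k)$ for all $k$.

These events decrease with $k$. So (9), Minkowski's inequality and $\sum_{t\le k}\varrho^{k-t}\sqrt{a(t)}\le C\sqrt{a(k)}$ yield (10). ∎

**Remark 3.** The order $a(k)$ is that of the nominal protocol without attacks. For one follower and unit weight, $\mathbb Ee(k+1)^2=(1-a(k))^2\mathbb Ee(k)^2+a(k)^2\sigma^2\|K_2\|^2$, which has order $a(k)$ when $\sigma>0$. If the unattacked edges are rooted, then with probability at least $1-N\alpha$ the set $\mathcal A(k)$ stays rooted forever.

### B. Detection Strategy for Attacks on the Agent Layer

Let the receiver hold a nonempty closed set $\mathcal X\subsetneq\mathbb R^n$ of admissible values, determined by the past. An example is a ball around its own state whose radius follows an envelope as in [1]. We take this set as given.

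In [1], an agent is tested only through unattacked channels. The rotation also permits a test through an attacked one. Let $q\ge2$, and let $\phi>0$ be such that $(q-1)\phi^2/n$ is the $(1-\alpha)$ quantile of $F_{n,q-1}$.

**Algorithm 3: Agent test through a possibly attacked channel**

1. Write $Q^\top Y=(Y';Y'')$ with $Y'\in\mathbb R^{n+1}$.
2. Form the cone $\mathcal C=\{\lambda(x;c):x\in\mathcal X,\ \lambda\in\mathbb R\}$.
3. Accuse the sender if $\operatorname{dist}(Y',\mathcal C)>\phi\|Y''\|$.

**Proposition 1.** Under Assumption 2, the following hold for any $\sigma\ge0$ and any channel attack.

(i) The probability that $y\in\mathcal X$ and the sender is accused is at most $\alpha$.

(ii) If $y\notin\mathcal X$, then $\delta=\operatorname{dist}((y;c),\mathcal C)/\|(y;c)\|$ is positive. The sender is accused whenever $\delta|Y_\parallel|>\sqrt{1+\phi^2}\,Y_\perp$.

*Proof.* By (1),
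$$Y'=Y_\parallel\frac{(y;c)}{\|(y;c)\|}+Y_\perp V',\qquad Y''=Y_\perp V''.$$
If $y\in\mathcal X$, then $\operatorname{dist}(Y',\mathcal C)\le Y_\perp\|V'\|$. An accusation thus requires $\|V'\|>\phi\|V''\|$, which has probability $\alpha$ by (3).

For (ii), any convergence $\lambda_l(x_l;c)\to(y;c)$ forces $\lambda_l\to1$ and $x_l\to y$. Since $\mathcal X$ is closed, $\delta>0$. Moreover,
$$\operatorname{dist}(Y',\mathcal C)-\phi\|Y''\|\ge\delta|Y_\parallel|-Y_\perp(\|V'\|+\phi\|V''\|).$$
The last bracket is at most $\sqrt{1+\phi^2}$ by the Cauchy–Schwarz inequality. ∎

No relay is needed for this test. A channel attacker can shield a misbehaving sender only by erasing the signal or turning it sufficiently far from the transmitted line. The next subsection covers such attacks as well.

### C. Detection Strategy for Hybrid Attacks

In this subsection $\sigma=0$. A misbehaving agent may send arbitrary values and reports. Call it *overt* if every value it sends at the current time is inadmissible for its receiver. Call it *covert* otherwise.

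**Assumption 4.** The values of normal agents are admissible. Each agent has:

- at most $L$ misbehaving in-neighbors, of which at most $L'$ are covert;
- at most $P$ attacked incoming channels;
- at most $P'$ attacked outgoing channels.

Here $L,P,P'\ge1$ and $0\le L'\le L$.

A *two-hop strategy* has two rounds. In the first, values are sent by Algorithm 1. In the second, each agent sends its out-neighbors any report computed from what it has decoded. A channel counts as attacked if either message is altered.

The strategy *identifies* $(j,i)$ if a normal agent $i$ almost surely does three things: it decides correctly whether $(j,i)$ is attacked, it accuses $j$ when $j$ is overt, and it clears $j$ when $j$ is normal.

**Algorithm 4: Hybrid attack detection**

1. Exchange values using Algorithm 1 with $q\ge2$ and $\tau=0$.
2. Each agent reports the in-neighbors whose values arrived without an alarm and were inadmissible. Reports are sent as real vectors by Algorithm 1 with fresh keys.
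3. If $(j,i)$ raised no alarm, agent $i$ judges $j$ by the admissibility of its value.
4. Otherwise $i$ declares the channel attacked. It counts the relays $l$ that reported $j$, sent an admissible value, and raised no alarm on $(l,i)$. It accuses $j$ exactly when this count exceeds $L'$.

**Theorem 4.** Let $\sigma=0$, and suppose Assumptions 2 and 4 hold. Let $(j,i)$ be an edge with $t$ relays in any digraph. Some two-hop strategy identifies $(j,i)$ under all permitted attacks if and only if
$$t\ge L+L'+P+P'-2.\tag{14}$$
If (14) holds, Algorithm 4 does so. If it fails, every two-hop strategy errs with probability at least $1/2$ under some permitted attack.

*Proof.* **Sufficiency.** By Theorem 1(i), almost surely every altered message raises an alarm, and every unaltered message is decoded exactly without one. The channel decision and step 3 are therefore correct. Suppose now that $(j,i)$ is attacked.

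If $j$ is normal, no normal relay reports it, and no overt relay is counted. The count is at most $L'$.

If $j$ is overt, at most $L-1$ relays misbehave. At most $P-1$ relays have an attacked channel to $i$, and at most $P'-1$ have an attacked channel from $j$. All remaining relays are counted. There are at least
$$t-(L-1)-(P-1)-(P'-1)\ge L'+1$$
of them.

**Necessity.** Put $L''=\min\{L',L-1\}$. If (14) fails, partition the relays into sets $T_1,\dots,T_5$ of sizes at most
$$P'-1,\qquad P-1,\qquad L',\qquad L'',\qquad L-1-L'',$$
respectively.

Consider two scenarios with the same attack-free past. In both, the attacker replaces by zero all messages on $(j,i)$, from $j$ to $T_1$, and from $T_2$ to $i$. In both, the agents in $T_5$ are overt and send the same fixed messages.

- **Scenario A.** Agent $j$ is overt and sends fixed inadmissible values. The agents in $T_4$ are covert. They send their normal values and report as if $j$ had behaved normally.
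- **Scenario B.** Agent $j$ is normal. The agents in $T_3$ are covert. They send their normal values and report as if $j$ had sent the values of Scenario A.

All other agents are normal. Each scenario has at most $L$ misbehaving agents in total, at most $L'$ of them covert, and respects both channel bounds.

The first-round observations of $i$ agree in the two scenarios. Among its in-neighbors other than $j$, only relays can have observed a difference. Those in $T_1$ received zero in both scenarios, and the reports from $T_2$ are erased. Those in $T_3\cup T_4\cup T_5$ report identically by construction.

Hence the view of $i$ has the same law in both scenarios. Since $i$ must accuse $j$ in A and clear it in B, the two error probabilities sum to at least one. ∎

**Remark 4.** The proof of [1, Theorem 2] counts the misbehaving relays and the attacked channels entering $i$. It does not count attacks on the first hops $(j,l)$, and it treats every misbehaving relay as exposed by the agent test. These conventions correspond to $P'=1$ and $L'=0$. Condition (14) then reads $t\ge L+P-1$, which saves two paths and is optimal.

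Some restriction on first hops is necessary. The $(L,P)$-local model alone allows every outgoing channel of $j$ to be erased, because this costs each receiver only one incoming channel. No graph then reveals whether $j$ is normal or overt. For $L'=0$, the number $L+P+1$ suffices exactly when $P'\le3$.

## IV. Platooning Example

We evaluate the bounds for the platoon of [1]. The figures below follow from the theorems and are not simulation results.

The state has dimension $n=3$, and we keep the message length $m=6$. Take $c^2=2R^2/3$, so that $\omega=\kappa=\kappa^*=2/5$. For $\sigma>0$, every noise-blind attack satisfies
$$J\ge\frac32\,\psi\Big(\frac{2d^2}{15\sigma^2}\Big).$$
No affine watermark with this power share has a larger slope, whatever its length.

The threshold $\tau=3.37\sigma$ gives a false-alarm probability below $0.01$. Here $\mathcal B(t)=1-(1-t)^{3/2}$. By (5), under any attack allowed by Assumption 2, a sample is accepted with an error of at least $100\sigma$ with probability below $0.005$.

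The hybrid example of [1] has one misbehaving vehicle and the single attacked edge $(5,2)$. It uses the three relays $1$, $3$ and $4$. For $\sigma=0$, Theorem 4 with $L=P=P'=1$ and $L'=0$ shows that one relay suffices. The three existing relays also cover the stronger model $L=L'=P=1$, $P'=2$.

## V. Conclusion

A pilot combined with a fresh secret rotation replaces the infinite-parameter limit of [1] by finite-power bounds that hold uniformly over channel attacks. Formula (6) gives the optimal divergence slope of affine watermarking against noise-blind attacks, and the simple rotation scheme attains it for sufficiently long messages. The same symmetry removes attack-induced bias from a saturated consensus protocol and gives an agent test that remains valid on an attacked channel. With no noise after watermarking, (14) is the exact two-hop condition for hybrid attacks. The exact minimax divergence at finite attack energy, and the best identification error over noisy channels, are not determined here.

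## References

[1] J. Gao, Y. Wang, W. Zhang, R. Zhao, Y. Shi and Z. Zuo, "A unified attack detection strategy for multi-agent systems over transient and steady stages," arXiv:2501.03496, 2025.

[2] Y. Mo and B. Sinopoli, "Secure control against replay attacks," *Proc. Allerton Conference*, 2009.

[3] B. Satchidanandan and P. R. Kumar, "Dynamic watermarking: Active defense of networked cyber-physical systems," *Proc. IEEE*, vol. 105, 2017.

[4] A. Naha, A. Teixeira, A. Ahlén and S. Dey, "Quickest detection of deception attacks on cyber-physical systems with a parsimonious watermarking policy," *Automatica*, vol. 155, 2023.

[5] R. Ferrari and A. Teixeira, "A switching multiplicative watermarking scheme for detection of stealthy cyber-attacks," *IEEE Trans. Automatic Control*, vol. 66, 2021.

[6] F. Miao, Q. Zhu, M. Pajic and G. J. Pappas, "Coding schemes for securing cyber-physical systems against stealthy data injection attacks," arXiv:1605.08962, 2016.

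[7] J. Dong and A. Teixeira, "Stealthy bias injection attack detection based on Kullback-Leibler divergence in noisy linear systems," arXiv:2601.14984, 2026.

[8] L. Yuan and H. Ishii, "Secure consensus with distributed detection via two-hop communication," *Automatica*, vol. 131, 2021.

[9] N. J. A. Sloane, "Encrypting by random rotations," in *Cryptography*, LNCS 149, Springer, 1983.

[10] E. N. Gilbert, F. J. MacWilliams and N. J. A. Sloane, "Codes which detect deception," *Bell System Technical Journal*, vol. 53, 1974.

[11] D. Aharonov, M. Ben-Or and E. Eban, "Interactive proofs for quantum computations," *Proc. Innovations in Computer Science*, 2010.

[12] A. Ambainis, J. Bouda and A. Winter, "Nonmalleable encryption of quantum information," *J. Mathematical Physics*, vol. 50, 2009.

[13] S. Vargaftik et al., "DRIVE: One-bit distributed mean estimation," *Proc. NeurIPS*, 2021.

[14] R. B. Crosier, "A new two-sided cumulative sum quality control scheme," *Technometrics*, vol. 28, 1986.

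[15] H. J. Kushner and G. G. Yin, *Stochastic Approximation and Recursive Algorithms and Applications*, Springer, 2003.

[16] T. W. Anderson and H. Rubin, "Estimation of the parameters of a single equation in a complete system of stochastic equations," *Annals of Mathematical Statistics*, vol. 20, 1949.

[17] F. P. Preparata, G. Metze and R. T. Chien, "On the connection assignment problem of diagnosable systems," *IEEE Trans. Electronic Computers*, vol. EC-16, 1967.

[18] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*, SIAM, 1994.
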